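# Easy Apart, Hard Together: The $\sqrt{\ln n}$ Price of Instance Optimality in Structured Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

For structured bandits with finitely many hypotheses and arms, the CROP algorithm of Jun and Zhang is asymptotically optimal up to a constant factor and has bounded regret on every instance that allows it. Its regret bound does not mention the number of arms, so one may hope that such instance optimality holds regardless of the arm set. We show that it does not, and we determine by how much it fails. We construct three hypotheses on countably many arms such that each admits bounded regret under some uniformly good algorithm, yet every algorithm has regret nearly $\sqrt{\ln n}$ on one of them. This is sharp: a nondecreasing rate $\omega_n$ can be forced in this way if and only if $\sum_n \omega_n^2/(n\ln^2 n)<\infty$. With finitely many arms, the obstruction appears in finite time. If regret $r$ is attainable on each instance separately, the best guarantee for a single algorithm that is independent of the arm set is $\Theta(\sqrt{r\ln n})$. Both directions rest on a reduction of arbitrary bandit algorithms to one open-loop arm sequence per hypothesis.

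## 1 Introduction

In a structured bandit, the learner knows a set of arms $\mathcal A$ and a class $\mathcal F$ of candidate mean reward functions. In round $t$ she pulls an arm $a_t$ and sees a noisy value of $f(a_t)$, where $f\in\mathcal F$ is unknown. The regret of an algorithm $B$ is

$$R_n^B(f)=\mathbb E_f\sum_{t=1}^n\Big(\max_a f(a)-f(a_t)\Big).$$

The algorithm is *uniformly good* if $R^B_n(f)=o(n^p)$ for all $f\in\mathcal F$ and $p>0$. We call $f$ *easy* if some uniformly good algorithm has $\sup_nR^B_n(f)<\infty$.

When $\mathcal F$ and $\mathcal A$ are finite, the optimal regret is asymptotically $c(f)\ln n$, where $c(f)$ is the value of a linear program [1, 7]. The easy instances are exactly those with $c(f)=0$. Jun and Zhang [9] designed an algorithm, CROP, whose regret is at most a constant times

$$c(f)\ln n+P_2\ln\ln n+P_3\ln(|\mathcal F|Q_1)+K_\psi\Delta_{\max}. \tag{1}$$

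The coefficients do not depend on $n$, and $P_2=0$ when $c(f)=0$. So one algorithm has the optimal order of regret on every instance. The number of arms $K$ is absent from (1), having been replaced by an effective number $K_\psi$.

The $\ln\ln n$ term comes from what Jun and Zhang call a *conflict*: two hypotheses agree on the best arm but disagree on how to explore. They prove that a conflict can force $\Omega(\ln\ln n)$ pulls of an otherwise useless arm. In their setting this is a lower-order effect, and it never touches an easy instance.

The coefficients in (1) can still grow as arms are added to a fixed number of hypotheses. We therefore ask: *for a fixed number of well-separated hypotheses, can one algorithm have the optimal order of regret on every instance, whatever the arm set?*

The answer is no. With many arms, conflicts reach the easy instances and become the leading term of the regret. We prove the following matching bounds.

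- **Arbitrary arm sets.** There are three easy hypotheses on which every algorithm has worst-case regret at least $\omega_n$, for any nondecreasing $\omega_n$ with $\sum_n\omega_n^2/(n\ln^2n)<\infty$ (Theorem 4). Conversely, every finite class has an algorithm whose regret satisfies this summability condition on all easy instances (Theorem 2).
- **Finitely many arms.** One algorithm has regret $O(\sqrt{r\ln n})$ on each instance where some algorithm with an anytime $O(\sqrt t)$ guarantee has regret at most $r$, for $r\ge1$ (Theorem 2). This geometric mean is unimprovable for every $1\le r\le\ln n$ (Theorem 5).

Section 3 presents the reduction behind both directions. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses their scope. Related work and complete proofs are in the appendix.

## 2 Problem definition and preliminaries

The arm set $\mathcal A$ is a standard Borel space, possibly infinite. The class $\mathcal F$ consists of $M\ge2$ Borel functions $\mathcal A\to[-\frac12,\frac12]$. Under $f$, the reward is $Y_t=f(a_t)+\xi_t$ with independent $\xi_t\sim N(0,1)$. Algorithms may randomize, and they are not told the horizon unless we say so.

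**Assumption 1.** Each $f\in\mathcal F$ has a unique best arm $a^*(f)$, and these arms are not all equal.

Write

$$\mu^*(f)=f(a^*(f)),\qquad \Delta_a(f)=\mu^*(f)-f(a)\le1,\qquad d_a(f,g)=\tfrac12(f(a)-g(a))^2\le\tfrac12 .$$

For a finite list $W$ of arms, $\Delta_W(f)$ and $d_W(f,g)$ are the sums over its entries. Let

$$\mathrm{Alt}(f)=\{g\in\mathcal F:a^*(g)\ne a^*(f)\},\qquad \delta_f=\min_{g\in \mathrm{Alt}(f)}d_{a^*(f)}(f,g).$$

In the terminology of [9], $\delta_f>0$ means that $f$ has no competing hypothesis.

**Separation.** Fix $\lambda\in(0,1]$ such that

- any two distinct hypotheses differ by at least $\lambda$ at some arm, and
- $\Delta_{a^*(f)}(g)\ge\lambda$ whenever $g\in\mathrm{Alt}(f)$.

Every finite class has such a $\lambda$. It places no restriction on $K$, on $\delta_f$, or on the gaps of the remaining arms. Throughout, $C$ denotes constants that depend only on $M$ and $\lambda$.

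Put $b=4M^2/\lambda^2$. Taking $\lceil2/\lambda^2\rceil$ copies of a separating arm for each pair gives a list $U$ with $|U|\le b$ and $d_U(f,g)\ge1$ for all $f\ne g$.

**The budgeted program.** For integers $k\ge0$, define

$$c_k(f)=\inf\Big\{\sum_a\gamma_a\Delta_a(f)\ :\ \sum_a\gamma_a\le be^k,\quad \sum_a\gamma_ad_a(f,g)\ge1\ \ \forall g\in\mathrm{Alt}(f)\Big\},$$

where $\gamma\ge0$ is finitely supported. This is the price of one unit of evidence that must be collected within $be^k$ pulls. The list $U$ is feasible, so $b\ge c_0(f)\ge c_1(f)\ge\cdots$. Pulls of $a^*(f)$ are free, so the limit is the Graves–Lai constant $c(f)$. For $L\ge0$ let

$$S_f(L)=\sum_{0\le k\le L}c_k(f),\qquad \Phi_f(L)=\min_{k\ge0}\{Lc_k(f)+k\}.$$

The function $\Phi_f$ is concave and nondecreasing, with $\Phi_f(0)=0$ and $\Phi_f(L)\le bL$.

**Example: two ladders.** Fix a depth $\bar k\in\mathbb N\cup\{\infty\}$ and nonincreasing numbers $\kappa_k\in[4^{-k},1]$. The arms are a symbol $\star$ and the integers of absolute value at most $\bar k$. There are three hypotheses. In the table, $k\ge1$ and the best means are in bold.

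| | arm $-k$ | arm $0$ | arm $k$ | arm $\star$ |
|---|---|---|---|---|
| $f$ | $-8^{-k}$ | $\mathbf 0$ | $-\kappa_k16^{-k}$ | $-1/2$ |
| $g$ | $-\kappa_k16^{-k}$ | $\mathbf 0$ | $-8^{-k}$ | $-1/2$ |
| $h$ | $-4^{-k}$ | $0$ | $-4^{-k}$ | $\mathbf{1/2}$ |

The class is symmetric in $f$ and $g$, and $\lambda=1/16$ works for all choices of the parameters.

Informally, a learner facing $f$ needs order $\ln n$ units of evidence against $h$. Arm $k$ sells this evidence at a price of order $\kappa_k$ per unit, but deeper arms deliver it more slowly. By descending as time permits, she pays about $\sum_k\kappa_k$, which can be finite.

If the truth is $g$, however, the same pulls cost order $2^k$ per unit and barely reveal the mistake. To protect $g$ she must first collect order $k$ units of evidence against it, at a cost of order $k$. Her regret becomes about $\min_k\{\kappa_k\ln n+k\}$. For $\kappa_k$ slightly below $1/k$, this is nearly $\sqrt{\ln n}$.

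## 3 Following scripts

A *script* is an infinite sequence of arms $s=(s_1,s_2,\dots)$. It may be random, but it is drawn before any reward is seen. Algorithm 1 keeps one script per hypothesis.

> **Algorithm 1.** Input: scripts $(s^f)_{f\in\mathcal F}$. In round $t$:
> 1. Choose $\hat f_t\in\mathcal F$ minimizing $\mathrm{Loss}_{t-1}(f)=\sum_{i<t}(f(a_i)-Y_i)^2$, breaking ties in a fixed order.
> 2. Pull the first unused entry of $s^{\hat f_t}$ and mark it as used.

The *discounted cost* under $g$ of a script written for $f$ is

$$J_n(s;f,g)=\sum_{t=1}^n\Delta_{s_t}(g)\exp\big(-\tfrac14d_{s_{1:t-1}}(f,g)\big).$$

For $g=f$ there is no discount. These costs determine which regret guarantees are achievable.

**Theorem 1.** *Let $\rho=42\ln(2M)$.*

*(a) Algorithm 1 satisfies $R_n(g)\le\sum_{f\in\mathcal F}\mathbb EJ_n(s^f;f,g)$ for all $n$ and $g$.*

*(b) For every algorithm $B$ and every $f$, there is a script $s$ with $\mathbb EJ_n(s;f,g)\le\rho R^B_n(g)$ for all $n$ and $g$.*

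Thus every algorithm is matched by a version of Algorithm 1, on all instances and at all times, within a factor $M\rho$. The factor does not depend on the arms, the gaps or the horizon.

**Epoch scripts.** An epoch script for $f$ consists of epochs $\ell=1,2,\dots$, each with three parts:

- **Check:** zero or more copies of $U$.
- **Explore:** a list $V_\ell$ with $d_{V_\ell}(f,g)\ge5M$ for all $g\in\mathrm{Alt}(f)$.
- **Exploit:** $\lceil e^{M\ell}\rceil$ copies of $a^*(f)$.

For any level $k_\ell\ge0$, rounding the budgeted program (Lemma 8) gives such a list with

$$|V_\ell|\le6Mbe^{k_\ell},\qquad \Delta_{V_\ell}(f)\le6M\big(c_{k_\ell}(f)+\ell^{-2}\big). \tag{2}$$

**Balanced scripts.** The balanced script for $f$ takes $k_\ell$ to be a minimizer in the definition of $\Phi_f(\ell)$. Its Check part raises the total number of copies of $U$ to

$$q_\ell=\max_{i\le\ell}\lceil4k_i+8\ln i\rceil .$$

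If $\delta_f>0$, the script has only $\ell_*=\lceil\ln(1/\delta_f)/M\rceil$ epochs and then repeats $a^*(f)$ forever.

## 4 Analysis

**Theorem 2.** *Let $R_n$ be the regret of Algorithm 1 with balanced scripts. The following hold for all $f\in\mathcal F$ and $n\ge2$.*

*(a) With $L=\ln\min\{n,1/\delta_f\}$,*

$$R_n(f)\le C\big(\Phi_f(L)+\ln(2+L)\big).$$

*Moreover, $\limsup_n R_n(f)/\ln n\le6c(f)$.*

*(b) Let $H\ge1$, and let $B$ be any algorithm with $R_t^B(g)\le H\sqrt t$ for all $t\le n$ and $g\in\mathcal F$. Then*

$$R_n(f)\le C\sqrt{\big(R_n^B(f)+\ln(2H)\big)\ln n}.$$

*(c) If $f$ is easy, then $\displaystyle\sum_{n\ge2}\frac{R_n(f)^2}{n\ln^2n}<\infty$. In particular, $R_n(f)=o(\sqrt{\ln n})$.*

Part (a) retains the two asymptotic guarantees of CROP: a constant multiple of $c(f)\ln n$, and bounded regret when $f$ has no competing hypothesis. In part (b), the algorithm $B$ may be tailored to $f$. Every uniformly good algorithm qualifies for some $H$.

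The proof also identifies the easy instances. With infinitely many arms, $c(f)=0$ is no longer sufficient.

**Proposition 3.** *A hypothesis $f$ is easy if and only if $\sum_kc_k(f)<\infty$.*

## 5 Lower bound: necessity of the $\sqrt{\ln n}$ price

Our main result shows that Theorem 2(c) gives the exact boundary.

**Theorem 4.** *Let $(\omega_n)_{n\ge2}$ be positive, nondecreasing and unbounded. The following are equivalent.*

*(i) $\displaystyle\sum_{n\ge2}\frac{\omega_n^2}{n\ln^2n}<\infty$.*

*(ii) There is a finite class in which every hypothesis is easy and $\inf_B\max_{f'\in\mathcal F}R_n^B(f')\ge\omega_n$ for all large $n$.*

*If (i) holds, the class can be a two-ladder class $\{f,g,h\}$. On this class, every algorithm with $O(\ln n)$ regret on all three hypotheses has $\min\{R_n(f),R_n(g)\}\ge\omega_n$ for all large $n$.*

For example, the rate $\sqrt{\ln n}/(\ln\ln n)^\beta$ can be forced exactly when $\beta>1/2$. The infimum in (ii) is taken separately for each $n$, so knowing the horizon does not help.

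By the last assertion, an algorithm that is asymptotically optimal within any constant factor has unbounded regret on *both* $f$ and $g$. The two goals that CROP reconciles are therefore incompatible on countable arm sets.

Next, Theorem 2(b) is tight over its whole range, already in the finite-armed model of [9].

**Theorem 5.** *There are absolute constants $C_0,n_0$ with the following property. For all $N\ge n_0$ and $1\le r\le\ln N$, there is a two-ladder class with $K\le2\sqrt{r\ln N}+4$ arms such that:*

*(i) For each hypothesis $f'$, some algorithm has $R_N(f')\le C_0r$ and has regret at most $C_0\sqrt t$ on the whole class at all times $t$.*

*(ii) Every algorithm, even one that knows $N$, has $\max_{f'}R_N(f')\ge\sqrt{r\ln N}/C_0$.*

There is no contradiction with (1). The coefficient $P_3$ is at least the cost, under the true hypothesis, of the Graves–Lai allocation of any hypothesis. In the class of Theorem 5, the allocation of $g$ puts mass at least $16^{\bar k}$ on arm $-\bar k$, and $\bar k\ge\sqrt{r\ln N}$. Under $f$ this costs at least $2^{\bar k}$. So for $r=1$ the bound (1) is at least $2^{\sqrt{\ln N}}$, whereas the minimax regret is $\Theta(\sqrt{\ln N})$.

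Easy instances can also conflict when the rewards are concave polynomials.

**Proposition 6.** *On $\mathcal A=[0,1]^2$, let*

$$f=-\frac{x^4+y^2}4,\qquad g=-\frac{x^2+y^4}4,\qquad h=\frac{x+y}4 .$$

*All three hypotheses are easy, and the minimax regret is $\Theta(\ln\ln n)$.*

## 6 Discussion

**Scope.** The failure in Theorem 4 needs infinitely many arms, and the class in Theorem 5 must depend on $N$. Both restrictions follow from the guarantee of CROP for each fixed finite problem. Theorem 2 does not replace that guarantee for large classes, because our constants are polynomial in $M$ and $1/\lambda$, while the explicit dependence of (1) on $M$ is logarithmic. We have not considered computation.

**Open problems.** We do not know the optimal dependence on $M$ in Theorem 2(b). It would also be useful to have a version of Theorem 1 for infinite classes, in which nearby hypotheses share a script.

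# Appendix

## A Related work

**Bounded regret.** For finite classes and finite arm sets, one algorithm can have bounded regret on all instances without a competing hypothesis [1, 9, 12]. Conditions for bounded regret in other finite-armed problems appear in [2, 11, 13]. Harrison et al. [8] obtain bounded regret in a pricing problem with two hypotheses and a continuum of actions. We know of no earlier finite class whose instances admit bounded regret separately but not together.

**Instance optimality.** Algorithms attaining the Graves–Lai constant include [4, 5, 6, 14]. Programs with a cap on the allocation appear in [6, 14] as approximations to $c(f)$. Here the rate of that approximation governs the regret.

The closest finite-time theory is that of Wagenmaker and Foster [14], who bound the cost of learning a Graves–Lai allocation from above and below. Their regret bounds depend on the minimum gap, which vanishes along our ladders. Lattimore [10] characterizes the achievable trade-offs between worst-case regrets relative to different arms in unstructured bandits. Theorem 1 plays a similar role for the hypotheses of a finite class.

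**Borrowed ideas.** The pattern of two conflicting hypotheses and one competitor comes from Jun and Zhang [9]. The new ingredient in our example is that cheaper evidence under one hypothesis is exponentially more expensive under the other. Acting on the maximum likelihood estimate goes back to Chernoff [3]. The exponential martingales and the change of measure in Section B.1 are standard, and versions of them are used in [9].

## B Upper bound proofs

We use two standard facts.

- *Ville's inequality.* A nonnegative martingale started at $1$ ever reaches $x$ with probability at most $1/x$.
- *Carathéodory's theorem for cones.* A nonnegative combination of vectors in $\mathbb R^m$ equals a nonnegative combination of at most $m$ of them.

### B.1 Proof of Theorem 1

For a pair $f,g$, write $u_i=f(a_i)-g(a_i)$ and $D_t=\sum_{i\le t}u_i^2/2$.

**Part (a).** Condition on the scripts and let $g$ be the truth. Then

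$$Z_t=\exp\Big(\tfrac14\big[\mathrm{Loss}_t(g)-\mathrm{Loss}_t(f)+D_t\big]\Big)=\exp\sum_{i\le t}\Big(\frac{u_i\xi_i}2-\frac{u_i^2}8\Big)$$

is a martingale with $Z_0=1$.

Suppose entry $i$ of $s^f$ is used in round $t$. Then $\mathrm{Loss}_{t-1}(f)\le\mathrm{Loss}_{t-1}(g)$, and entries $1,\dots,i-1$ have already been played. Hence $Z_{t-1}\ge\exp(d_{s^f_{1:i-1}}(f,g)/4)$. By Ville's inequality, entry $i$ is ever used with probability at most $\exp(-d_{s^f_{1:i-1}}(f,g)/4)$.

Each entry is used at most once, and only entries $i\le n$ can be used by round $n$. Multiply by $\Delta_{s^f_i}(g)$ and sum over $i$ and $f$.

**Part (b).** Run $B$ under $f$ and put $\theta=\ln(2M)$. The log-likelihood ratio of $f$ against $g$ after $t$ rounds is $\Lambda_t=D_t+\sum_{i\le t}u_i\xi_i$. The process $\exp(\theta(\Lambda_t-D_t)-\theta^2D_t)$ is a martingale, so

$$\mathbb P_f\big(\exists t:\Lambda_t\ge(1+\theta)D_t+1\big)\le e^{-\theta}=\frac1{2M}.$$

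Let $G$ be the event that this happens for no $g$. Then $\mathbb P_f(G)\ge1/2$. Since $a_t$ is chosen before $Y_t$ is seen,

$$R_n^B(g)=\sum_{t\le n}\mathbb E_f\big[\Delta_{a_t}(g)e^{-\Lambda_{t-1}}\big]\ge\frac1{2e}\,\mathbb E_f\Big[\sum_{t\le n}\Delta_{a_t}(g)e^{-(1+\theta)D_{t-1}}\ \Big|\ G\Big].$$

Draw $(a_t)_{t\ge1}$ from its law under $\mathbb P_f(\cdot\mid G)$, and form $s$ by repeating each entry $m=\lceil4(1+\theta)\rceil$ times. Each copy of $a_t$ has a discount factor of at most $e^{-mD_{t-1}/4}\le e^{-(1+\theta)D_{t-1}}$. Therefore $\mathbb EJ_n(s;f,g)\le2em\,R^B_n(g)$. Finally, $2em\le2e(5+4\theta)\le42\theta$ because $\theta\ge\ln4$. ∎

We will also use the immediate bound

$$J_n(s;f,g)\ge\Delta_{s_{1:n}}(g)\exp\big(-d_{s_{1:n}}(f,g)/4\big). \tag{3}$$

**Corollary 7.** *Let $M=3$. For every algorithm, every $n$ and every $f$, there is a list $W$ of $n$ arms such that*

$$\Delta_W(g)\,e^{-d_W(f,g)/4}\le302\,R_n(g)\qquad\text{for all }g\in\mathcal F .$$

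*Proof.* Take the script of Theorem 1(b). By Markov's inequality, each of the three events $J_n(s;f,g)>4\rho R_n(g)$ has probability at most $1/4$. Choose a realization that avoids all three, and apply (3) with $4\rho=168\ln6<302$. ∎

### B.2 Proof of Theorem 2(a)

**Lemma 8.** *For all $f$, $k\ge0$ and $\epsilon>0$, there is a list $V$ with $|V|\le6Mbe^k$, $\Delta_V(f)\le6M(c_k(f)+\epsilon)$, and $d_V(f,g)\ge5M$ for all $g\in\mathrm{Alt}(f)$.*

*Proof.* Take a feasible $\gamma$ of cost at most $c_k(f)+\epsilon$. The vectors $\big(1,\Delta_a(f),(d_a(f,g))_{g\in\mathrm{Alt}(f)}\big)$ have at most $M+1$ coordinates. By Carathéodory's theorem, we may assume that $\gamma$ is supported on at most $M+1$ arms. Include $\lfloor6M\gamma_a\rfloor$ copies of each arm $a$. Rounding reduces each $d_V(f,g)$ by at most $(M+1)/2\le M$. ∎

Every epoch script for $f$ has the following two properties.

**(E1)** Its first $n$ entries meet at most $1+(\ln n)/M$ epochs. Indeed, reaching epoch $\ell$ requires $n\ge e^{M(\ell-1)}$.

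**(E2)** Its Exploit parts contribute at most $4$ to $J_\infty(s;f,g)$. The contribution is zero if $g\notin\mathrm{Alt}(f)$. Otherwise it is at most $\sum_{\ell\ge1}2e^{M\ell}e^{-5M\ell/4}\le4$.

Now let $s$ be the balanced script for $f$. We omit $f$ from $c_k$ and $\Phi$.

**Cost under $g\neq f$.** The $i$-th copy of $U$ has a discount factor of at most $e^{-(i-1)/4}$, so the Check parts contribute at most $5b$. By (2), the Explore parts contribute at most

$$\sum_\ell6Mb\,e^{k_\ell-q_\ell/4}\le6Mb\sum_\ell\ell^{-2}\le10Mb.$$

If $\delta_f>0$, the tail after epoch $\ell_*$ costs nothing for $g\notin\mathrm{Alt}(f)$. For $g\in\mathrm{Alt}(f)$ it contributes at most

$$e^{-5M\ell_*/4}\sum_{i\ge0}e^{-i\delta_f/4}\le\delta_f(1+4/\delta_f)\le5.$$

Adding (E2), we obtain

$$J_\infty(s;f,g)\le15Mb\qquad(g\ne f). \tag{4}$$

**Cost under $f$.** Let $m$ be the number of epochs met by the first $n$ entries. By (E1) and the definition of $\ell_*$, we have $m\le1+L/M$. Since

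$$\Phi(\ell-1)\le(\ell-1)c_{k_\ell}+k_\ell=\Phi(\ell)-c_{k_\ell},$$

telescoping gives $\sum_{\ell\le m}c_{k_\ell}\le\Phi(m)$.

Define $\Psi(x)=\Phi(x)-xc(f)=\min_k\{x(c_k-c(f))+k\}$. This function is nondecreasing, and $k_\ell\le\Psi(\ell)$. Also $\Psi(x)=o(x)$, because $c_k\to c(f)$. By (2),

$$J_n(s;f,f)\le6M\Phi(m)+10M+b\big(4\Psi(m)+8\ln m+1\big). \tag{5}$$

By Theorem 1(a), and by (4) applied to the scripts of the other hypotheses, $R_n(f)$ is at most the right side of (5) plus $15M^2b$.

Concavity gives $\Psi(m)\le\Phi(m)\le\Phi(1)+\Phi(L)\le b+\Phi(L)$, which proves the first claim. For the second, substitute $m\le1+(\ln n)/M$ into (5) and use $\Phi(x)=xc(f)+o(x)$. ∎

### B.3 What a single instance must cost

**Lemma 9.** *If $B$ is as in Theorem 2(b), then $S_f(\ln n)\le C\big(R_n^B(f)+\ln(2H)\big)$.*

*Proof.* Put $\eta_k=\lambda^2e^{-k}/8$. For $g\in\mathrm{Alt}(f)$, define

$$p_k^g=\inf\big\{\Delta_a(f)/d_a(f,g)\ :\ d_a(f,g)\ge\eta_k\big\}.$$

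These numbers are nonincreasing in $k$, and separation gives $p^g_0\le2/\lambda^2$.

For each $g$, put weight $1/d_a(f,g)$ on an arm $a$ that nearly attains $p_k^g$. The total weight is at most $M/\eta_k\le be^k$, so $c_k(f)\le\sum_gp_k^g$. It therefore suffices to fix $g$ and bound $\sum_{k\le m}p_k$, where $p_k=p_k^g$ and $m=\lfloor\ln n\rfloor$.

If $f$ and $g$ differ by at least $\lambda/2$ at $a^*(f)$, then every $p_k$ is zero. Otherwise $\Delta_{a^*(f)}(g)\ge\lambda$ implies $\mu^*(g)\ge\mu^*(f)+\lambda/2$. In that case

$$\Delta_a(g)\ge\lambda/2-\sqrt{2d_a(f,g)}\qquad\text{for every arm }a. \tag{6}$$

*Step 1: evidence must accumulate.* Let $s$ be the script of Theorem 1(b). Put $t_j=\lfloor e^j\rfloor$ and $I_j=d_{s_{1:t_j}}(f,g)$. On the event $I_j\le j$, inequalities (3), (6) and Cauchy–Schwarz give

$$J_{t_j}(s;f,g)\ge\big(\lambda t_j/2-\sqrt{2jt_j}\big)e^{-j/4}\ge\tfrac\lambda8e^{3j/4},$$

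once $j$ exceeds a constant depending only on $\lambda$.

For $j\le m$ we have $\mathbb EJ_{t_j}(s;f,g)\le\rho He^{j/2}$. Markov's inequality then gives $\mathbb P(I_j\le j)\le8\rho He^{-j/4}/\lambda$. Hence there is an integer $1\le j_0\le C\ln(2H)$ such that

$$\mathbb EI_j\ge j/2\qquad\text{for }j_0\le j\le m.$$

*Step 2: the evidence must be paid for.* Let window $j$ consist of the entries $t_{j-1}<t\le t_j$, where $t_{-1}=0$. It has at most $e^j$ entries, so those with $d_{s_t}(f,g)<\eta_j$ supply at most $1/8$ in total. Let $x_j$ be the expected sum of $d_{s_t}(f,g)$ over the other entries of the window, and let $X_j=x_0+\dots+x_j$.

For $j_0\le j\le m$, Step 1 gives $X_j\ge j/2-(j+1)/8\ge(j+1)/8$. Thus $X_j\ge(j+1-j_0)/8$ for all $0\le j\le m$.

Each entry counted in $x_j$ satisfies $\Delta_{s_t}(f)\ge p_jd_{s_t}(f,g)$. Summing by parts, with $p_{m+1}$ replaced by $0$, we get

$$\rho R_n^B(f)\ge\sum_{j=0}^mx_jp_j=\sum_{j=0}^mX_j(p_j-p_{j+1})\ge\frac18\Big(\sum_{j=0}^mp_j-j_0p_0\Big).$$

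Therefore $\sum_{j\le m}p_j\le8\rho R_n^B(f)+2j_0/\lambda^2$. ∎

### B.4 Proof of Proposition 3

Every uniformly good algorithm satisfies the condition of Lemma 9 for all $n$, with a single $H$. So if $f$ is easy, $S_f$ is bounded.

Conversely, suppose $\sum_kc_k(f)<\infty$. Choose positive integers $w_k\to\infty$ with $\sum_kw_kc_k(f)<\infty$. Let $(k_\ell)$ run through $0,1,2,\dots$, repeating each $k$ exactly $w_k$ times. Then $k_\ell=o(\ell)$ and $\sum_\ell c_{k_\ell}(f)<\infty$.

Let $s$ be the epoch script for $f$ with these levels and with empty Check parts. By (2), $J_\infty(s;f,f)<\infty$. By (2), (E1) and (E2), for every $g$,

$$J_n(s;f,g)\le4+6Mb\sum_{\ell\le1+\ln n}e^{k_\ell}=n^{o(1)}.$$

Run Algorithm 1 with $s$ for $f$ and balanced scripts for the other hypotheses. By Theorem 1(a), (4) and (5), it is uniformly good and has bounded regret on $f$. ∎

### B.5 Proof of Theorem 2(b) and (c)

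**Part (b).** Let $x=\ln n$ and $S=S_f(x)$.

- If $S\le x$, take $k=\lfloor\sqrt{xS}\rfloor\le x$. Monotonicity gives $c_k(f)\le S/(k+1)$, so $\Phi_f(x)\le2\sqrt{xS}$.
- If $S>x$, then $\Phi_f(x)\le bx\le b\sqrt{xS}$.

Combine this with part (a), Lemma 9, and the bound $\ln(2+x)\le C\sqrt x$ for $x\ge\ln2$.

**Part (c).** By Proposition 3, $\sum_kc_k(f)<\infty$. For integers $\ell\ge1$, let $k(\ell)$ be the least $k\ge1$ with $\ell c_k(f)\le k$. Then $\Phi_f(\ell)\le2k(\ell)$, and

$$k(\ell)^2=1+\sum_{1\le j<k(\ell)}(2j+1)\le1+3\sum_{j\ge1}j\,\mathbf 1\{\ell c_j(f)>j\}.$$

Since $\sum_{\ell>z}\ell^{-2}\le2/z$ for every $z>0$,

$$\sum_{\ell\ge1}\frac{k(\ell)^2}{\ell^2}\le2+6\sum_{j\ge1}c_j(f)<\infty.$$

Put $\nu_n=1/(n\ln^2n)$. The weights $\nu_n$ with $\lceil\ln n\rceil=\ell$ sum to $O(\ell^{-2})$. Part (a) therefore gives $\sum_n\nu_nR_n(f)^2<\infty$.

Finally, comparison with an integral gives

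$$\sum_{m\ge n}\nu_m\ge\frac1{\ln n}. \tag{7}$$

Regret is nondecreasing in $n$, so $R_n(f)^2/\ln n\le\sum_{m\ge n}\nu_mR_m(f)^2\to0$. ∎

## C Lower bound proofs

### C.1 The trade-off on two ladders

In a two-ladder class, $-8^{-k}\le f(\pm k)\le0$ and $h(\pm k)=-4^{-k}$. Hence

$$16^{-k}/8\le d_{\pm k}(f,h)\le16^{-k}/2. \tag{8}$$

For every arm $a$ and every integer $1\le j\le\bar k$, we claim that

$$\Delta_a(f)+\Delta_a(h)\ge1/2, \tag{9}$$

$$d_a(f,g)\le\Delta_a(f), \tag{10}$$

$$d_a(f,h)\le\Delta_a(f)/\kappa_j+2^{-j}\Delta_a(g). \tag{11}$$

For (9), note that $\Delta_\star(f)=1/2$ and that $\Delta_a(h)\ge1/2$ for $a\ne\star$.

For (10), the left side vanishes at $0$ and $\star$. At $\pm k$ it is at most $64^{-k}\le\kappa_k16^{-k}\le\Delta_{\pm k}(f)$.

For (11), arm $0$ is trivial, and $d_\star(f,h)=1/2=\Delta_\star(f)$. On the remaining arms, (8) bounds the left side by $16^{-k}$, and there are three cases:

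- If $a=-k$, then $16^{-k}\le8^{-k}=\Delta_a(f)$.
- If $a=k\le j$, then $16^{-k}=\Delta_a(f)/\kappa_k\le\Delta_a(f)/\kappa_j$.
- If $a=k>j$, then $16^{-k}=2^{-k}\Delta_a(g)$.

**Lemma 10.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $1\le j\le\bar k$ be an integer with $\kappa_j\ln n\ge j$. For every algorithm with $R_n(h)\le n^{2/3}$,*

$$R_n(f)\le\frac j{604}\quad\Longrightarrow\quad R_n(g)\ge\frac{e^{j/2}\ln n}{604},$$

*and the same holds with $f$ and $g$ exchanged. Consequently, every algorithm satisfies*

$$\max\{R_n(f),R_n(g),R_n(h)\}\ge j/604 .$$

*Proof.* Note that $j\le\ln n$. Suppose $R_n(f)\le j/604$, and let $W$ be the list that Corollary 7 provides for $f$. Then $\Delta_W(f)\le j/2$.

By (9), $\Delta_W(h)\ge n/2-j/2\ge n/4$. The inequality for $h$ in Corollary 7 now gives

$$d_W(f,h)\ge4\ln\frac{n^{1/3}}{1208}\ge\ln n\qquad(n\ge n_0).$$

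Summing (11) over $W$ yields

$$\ln n\le\frac j{2\kappa_j}+2^{-j}\Delta_W(g)\le\frac{\ln n}2+2^{-j}\Delta_W(g),$$

so $\Delta_W(g)\ge2^{j-1}\ln n$. Summing (10) yields $d_W(f,g)\le j/2$. The inequality for $g$ in Corollary 7 then gives

$$302\,R_n(g)\ge2^{j-1}e^{-j/8}\ln n\ge\tfrac12e^{j/2}\ln n.$$

The exchanged statement follows by symmetry. The last claim holds because $n^{2/3}\ge j$ and $e^{j/2}\ln n\ge j$. ∎

### C.2 Proof of Theorem 4

**(ii) implies (i).** The algorithm of Theorem 2 satisfies $\omega_n^2\le\sum_{f'}R_n(f')^2$ for large $n$. Apply Theorem 2(c) to each hypothesis.

**(i) implies (ii).** Let $v_n=\lceil604\,\omega_n\rceil$. Then $\sum_n\nu_nv_n^2<\infty$, and (7) gives $v_n=o(\sqrt{\ln n})$. Take $\bar k=\infty$ and

$$\kappa_k=\min\Big\{1,\ 4^{-k}+\sum_{m\ge2:\ v_m\ge k}\nu_mv_m\Big\}.$$

These numbers are nonincreasing and lie in $[4^{-k},1]$. Exchanging the order of summation shows that

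$$\sum_k\kappa_k\le\frac13+\sum_m\nu_mv_m^2<\infty.$$

We first check that all three hypotheses are easy. We have $\mathrm{Alt}(f)=\{h\}$. By (8), putting weight $8\cdot16^k\le be^{3k}$ on arm $k$ is feasible, so $c_{3k}(f)\le8\kappa_k$. By monotonicity of $c_k(f)$ and Proposition 3, $f$ is easy. By symmetry, so is $g$. Since $\delta_h=1/2$, Theorem 2(a) shows that $h$ is easy.

Now take $j=v_n$. By (7) and the monotonicity of $(v_m)$, for large $n$,

$$\kappa_j\ge\min\{1,v_n/\ln n\}=j/\ln n.$$

Lemma 10 shows that every algorithm has regret at least $v_n/604\ge\omega_n$ on some hypothesis. This proves (ii).

Finally, suppose an algorithm has $O(\ln n)$ regret on all three hypotheses. Since $v_n\to\infty$, for large $n$ we have $R_n(h)\le n^{2/3}$, and both $R_n(f)$ and $R_n(g)$ are below $e^{v_n/2}(\ln n)/604$. The contrapositives of the two implications in Lemma 10 give $\min\{R_n(f),R_n(g)\}>v_n/604\ge\omega_n$. ∎

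### C.3 Proof of Theorem 5

Let $j=\lfloor\sqrt{r\ln N}\rfloor$ and $\bar k=j+1$, so that $K=2j+4$. Set

$$\kappa_k=\max\{4^{-k},\,j/\ln N\}\quad(k\le j),\qquad \kappa_{\bar k}=4^{-\bar k}.$$

These parameters are admissible because $j\le\ln N$. We have $\kappa_j\ln N\ge j$ and $j\ge\frac12\sqrt{r\ln N}$, so Lemma 10 proves (ii).

We turn to (i). Here $M=3$ and $\lambda=1/16$, so all constants are absolute. For $h$, the algorithm of Theorem 2 suffices, because $\delta_h=1/2$. By symmetry it remains to treat $f$.

Let $s$ be the epoch script for $f$ with empty Check parts, in which $V_\ell$ consists of $120\cdot16^{i_\ell}$ copies of arm $i_\ell=\min\{\lceil\ell/2\rceil,\bar k\}$. By (8), $d_{V_\ell}(f,h)\ge15=5M$, as required.

We have $\sum_{k\le j}\kappa_k\le\frac13+j^2/\ln N\le2r$ and $\bar k\ge\sqrt{\ln N}$. By (E1),

$$J_N(s;f,f)\le120\Big(2\sum_{k\le j}\kappa_k+(1+\ln N)4^{-\bar k}\Big)\le Cr.$$

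The first $t$ entries meet $m\le1+\frac13\ln t$ epochs. The Explore parts of these epochs have total length at most $C4^m$, and $4^m\le4t^{(\ln4)/3}\le4\sqrt t$. Together with (E2), this gives $J_t(s;f,f')\le C\sqrt t$ for all three hypotheses $f'$.

Run Algorithm 1 with $s$ for $f$ and balanced scripts for $g$ and $h$. By Theorem 1(a), (4) and (5), it has $R_N(f)\le Cr$, and its regret on the whole class is at most $C\sqrt t$ for all $t$. ∎

### C.4 Proof of Proposition 6

**Upper bound.** Putting weight $32/x^2$ on the arm $(x,0)$ supplies at least one unit of evidence for $f$ against $h$, at cost $8x^2$. Hence $c_k(f)=O(e^{-k})$, and the same holds for $g$. Also $\delta_h>0$. So all three hypotheses are easy, and Theorem 2(a) gives regret $O(\ln\ln n)$.

**Lower bound.** At every arm $a=(x,y)$,

$$\Delta_a(f)+\Delta_a(h)=\frac{2-(x-x^4)-(y-y^2)}4\ge\frac14,$$

$$d_a(f,g)=\frac{\big((x^2-x^4)-(y^2-y^4)\big)^2}{32}\le\frac{x^4+y^4}{32}\le\Delta_a(f),$$

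$$d_a(f,h)\le\frac{(x+y)^2}8\le\frac{x^2+y^2}4\le\Delta_a(f)+\Delta_a(g).$$

Suppose that $n$ is large and that all three regrets are at most $(\ln\ln n)/302$. Take $W$ from Corollary 7, so that $\Delta_W(f)\le\ln\ln n$.

The first inequality gives $\Delta_W(h)\ge n/8$, and hence $d_W(f,h)\ge\ln n$ by Corollary 7. The third inequality then gives $\Delta_W(g)\ge\frac12\ln n$. The second gives $d_W(f,g)\le\ln\ln n$. By Corollary 7 once more,

$$\ln\ln n\ge302\,R_n(g)\ge\tfrac12(\ln n)^{3/4},$$

which is false for large $n$. ∎
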